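# On Variable Selection and Efficient Estimation in Mixture Cure Models with Internal Time-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biomarker followed after treatment usually evolves differently in cured and uncured patients. We ask whether it can be used in the logistic/Cox mixture cure model with no model for its trajectory, as partial likelihood permits in ordinary Cox regression. We show that the cure model with an unrestricted covariate process is equivalent to explicit moment restrictions, built from an unbiased surrogate for the latent cure status. For a fixed number of light-tailed covariates and completely independent censoring, we construct an asymptotically normal estimator and an adaptive LASSO with the oracle property, provided that the coefficients are identified and a rank condition holds. For bounded covariates the estimator is semiparametrically efficient, and the rank condition is necessary for regular estimation. We verify both conditions, for arbitrarily short follow-up, for nondegenerate markers with a nonzero effect that are updated at scheduled visits or are Gaussian among the uncured. We also give a class of models in which the usual penalized likelihood selects an inactive marker with probability tending to one.

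**Key Words:** Mixture cure model, Internal covariate, Variable selection, Identifiability, Semiparametric efficiency, Oracle property.

## 1. Introduction

The mixture cure model combines a logistic regression for being uncured with a Cox regression for the failure time of the uncured (Sy and Taylor, 2000; Peng and Dear, 2000). Its likelihood theory was developed by Fang *and others* (2005) and Lu (2008). Liu *and others* (2012) proposed penalized likelihood for selecting variables in the two parts. Zhu and Shao (n.d.) studied the oracle property of that method and stated that their argument extends to time-dependent predictors.

In cancer studies, such predictors are often internal in the sense of Kalbfleisch and Prentice (2002), as with a serum marker of residual disease. The ordinary Cox model needs no assumption on how an internal covariate evolves. With a cure fraction, the relevant risk set consists of the uncured survivors and is not observed. The marker carries information about who belongs to it, and the usual likelihood ignores this information.

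Existing methods take one of three routes. The first keeps the usual likelihood, which suits external covariates (Dirick *and others*, 2019); Beretta and Heuchenne (2019) select variables in this way. The second specifies a joint model for marker and failure time (Law *and others*, 2002; Xie *and others*, 2024). The third summarizes the marker at a landmark time and fits a model with fixed covariates (Cipriani *and others*, 2025). We know of no earlier identification result, consistent estimator or information bound for this model when the marker law is unrestricted in both latent groups.

This paper supplies all three. Theorem 1 describes exactly which coefficients are compatible with the data. Under independent censoring, moment conditions, identification and a rank condition, Theorem 2 gives a $\sqrt n$-consistent estimator and a selector with the oracle property. For bounded covariates, Theorem 3 shows that the estimator is efficient and that no regular estimator exists when the rank condition fails. Theorem 4 verifies identification and the rank condition for two classes of markers, with no plateau in the survival curve. Theorem 5 shows that the extension stated by Zhu and Shao needs a restriction on the covariate process.

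The closest idea comes from panel econometrics, where a latent effect is removed by differencing two of its proxies and using the past as an instrument (Wooldridge, 1997; Chamberlain, 2022). Bonhomme *and others* (2025) characterize all moments robust to covariate feedback, and the efficiency bound, for discrete-time panels with a parametric outcome density, including multiple-spell duration models. Here each subject has at most one event, time is continuous and censored, and the baseline hazard is unspecified. The new observation is that a single spell contains a proxy for cure status in every time window. For fixed covariates, the underlying identity is close to the inversion formula of Patilea and Van Keilegom (2020). We also borrow censoring weights from Robins and Rotnitzky (1992), growing and regularized sets of moments from Chamberlain (1987) and Carrasco and Florens (2000), and the quadratic version of the adaptive LASSO (Zou, 2006) from Wang and Leng (2007).

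Section 2 describes the model and the method, and Section 3 gives the asymptotic theory. Section 4 treats the two classes of markers, and Section 5 examines penalized likelihood. Section 6 contains a discussion. Computational details and the proof of a technical lemma are in Section 7.

## 2. Variable Selection via Moment Restrictions

Fix a horizon $\tau<\infty$. Let $u$ indicate being uncured, and let $z\in\mathbb R^p$ be a baseline vector that includes an intercept. Let $x(t)\in\mathbb R^q$ be left-continuous with right limits, and recorded until the failure time $T^*>0$. Fixed latency predictors are constant coordinates of $x$. Put
$$N(t)=\mathbb I(T^*\le t),\qquad Y(t)=\mathbb I(T^*\ge t),\qquad R=T^*\wedge\tau .$$
Let $\mathcal F_t$ be generated by $z$ and $\{N(s),x(s\wedge T^*):s\le t\}$, and let $W$ be this record up to $\tau$. Time integrals are over $(0,\tau]$ unless indicated.

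The model, with parameter $\theta=(\gamma,\beta)$, is
$$P(u=1\mid z)=\pi_\gamma(z)=\frac{e^{\gamma^Tz}}{1+e^{\gamma^Tz}},\qquad E\int f\,dN=E\int f\,uYe^{\beta^Tx}\,dH \tag{1}$$
for all nonnegative $f$ that are predictable for $\sigma(u)\vee\mathcal F_t$. The cumulative baseline hazard $H$ is continuous and finite on $[0,\tau)$, and puts no mass at $\tau$. Thus the cured never fail and the uncured have a Cox intensity. Nothing is specified about how $x$ evolves given $u$, $z$ and its own past. We call $\theta$ *compatible* if the law of $W$ arises from some model (1) with coefficients $\theta$.

The observation $O$ is the record stopped at $T=R\wedge C$, where $C$ is the censoring time. We have $n$ independent copies of $O$, and $\mathbb P_n$ denotes the sample mean.

Since $uY(t)=u-N(t-)$, model (1) implies that for $I=(s,t]$ with $0<H(I)<\infty$,
$$E\left[\frac1{H(I)}\int_I\{e^{-\beta^Tx}\,dN+N\,dH\}\ \Big|\ u,\mathcal F_s\right]=u. \tag{2}$$
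The variable being averaged does not involve $u$. It is an unbiased surrogate for cure status, whatever the marker does.

To eliminate $H$, define for a trial value $\theta$ and a bounded variable $\phi$
$$r(t)=E\{\pi_\gamma(z)-N(t)\},\qquad F_\phi(t)=E\{\phi N(t)\},\qquad \nu_\phi(dt)=E\{\phi e^{-\beta^Tx(t)}dN(t)\},$$
$$\nu=\nu_1,\qquad B_\phi(I)=\int_I(r\,d\nu_\phi+F_\phi\,d\nu).$$
Let $\mathbb D$ be the set of rational multiples of $\tau$ in $[0,\tau)$, and put $I_s=(s,\tau]$. Let $\mathcal A_z$ and $\mathcal A_s$ be the indicators of countable algebras generating $\sigma(z)$ and $\mathcal F_s$. For $s<t$ in $\mathbb D$, consider the restrictions
$$B_\phi(I)-E(\phi\pi_\gamma)\,\nu(I)=0,\qquad I=(0,t],\ \phi\in\mathcal A_z, \tag{3}$$
$$B_\phi(I)\,\nu(I_s)-B_\phi(I_s)\,\nu(I)=0,\qquad I=(s,t],\ \phi\in\mathcal A_s, \tag{4}$$
$$B_\phi(I_s)-E(\phi)\,\nu(I_s)\le0\quad(\phi\in\mathcal A_s),\qquad -r(\tau)\le 0. \tag{5}$$
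Let $G(t)=P(C\ge t)$ and $\omega_s=\mathbb I(C\ge R\wedge s)/G(R\wedge s)$. Independent censoring also gives
$$E\{\phi(\omega_\tau-\omega_s)\}=0,\qquad \phi\in\mathcal A_s. \tag{6}$$
These equations are free of $\theta$, but they recover the information in censored trajectories.

List the left sides of (3), (4) and (6) as $g_1(\theta),g_2(\theta),\dots$, and those of (5) as $g_1^*(\theta),g_2^*(\theta),\dots$. Estimate $G$ by the left-continuous Kaplan–Meier estimator. Estimate (6) by a sample mean, and (3)–(5) by replacing each $Ef(W)$ with $\hat Pf=\mathbb P_n(\hat\omega_\tau f)$. Let $K=\lceil\log n\rceil$ and $\hat g=(\hat g_1,\dots,\hat g_K)^T$. The method has three steps.

1. Let $\check\theta$ minimize $\hat L(\theta)=\sum_{k\le K}2^{-k}\{\hat g_k(\theta)^2+\max(\hat g_k^*(\theta),0)^2\}$ over a compact set $\Theta$.

2. Let $\hat D=\partial\hat g(\check\theta)/\partial\theta^T$, and let $\hat\Sigma$ be the plug-in covariance matrix defined in Section 7. Put
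$$\hat\Omega=(\hat\Sigma+K^{-1}\mathrm{Id})^{-1}\hat D,\qquad \hat{\mathcal I}=\hat D^T\hat\Omega,\qquad \hat\theta=\check\theta-\hat{\mathcal I}^{-1}\hat\Omega^T\hat g(\check\theta).$$

3. Let $\hat\theta^\lambda$ minimize
$$\tfrac12(\theta-\hat\theta)^T\hat{\mathcal I}(\theta-\hat\theta)+\lambda_1\sum_{j}\frac{|\gamma_j|}{|\hat\gamma_j|}+\lambda_2\sum_{j}\frac{|\beta_j|}{|\hat\beta_j|}. \tag{7}$$

## 3. Identification and Asymptotic Optimality

Let $(\theta_0,H_0)$ be the true values, $\pi=\pi_{\gamma_0}(z)$, and $D_k=\partial g_k(\theta_0)/\partial\theta^T$. We use the following conditions.

$(C_1)$: $\theta_0$ is interior to $\Theta$, $H_0$ is strictly increasing, $H_0(\tau)<\infty$, and $P(u=1,T^*>\tau)>0$. The vector $z$ has all moments, $Ezz^T$ is nonsingular, and $E\exp\{a\sup_{t\le R}\|x(t)\|\}<\infty$ for every $a$.

$(C_2)$: $C$ is independent of $(u,W)$, $G$ is continuous on $[0,\tau]$, and $G(\tau)>0$.

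$(C_3)$: $\theta_0$ is the only compatible point of $\Theta$.

$(C_4)$: If $D_kv=0$ for every $k$, then $v=0$.

If $(C_3)$ fails, two parameter values give the same data distribution, so no estimator is consistent at both. The first result shows that (3)–(5) lose no identifying information.

**Theorem 1.** Under $(C_1)$, a value $\theta$ is compatible if and only if it satisfies (3), (4) and (5).

**Proof of Theorem 1.** Suppose that (1) holds with $\theta$, and let $\phi$ be bounded and $\mathcal F_s$-measurable. On $I_s$,
$$d\nu_\phi=E(\phi uY)\,dH=\{E(\phi u)-F_\phi\}\,dH,\qquad d\nu=r\,dH. \tag{A.1}$$
Hence $B_\phi(I)=E(\phi u)\nu(I)$ for $I\subset I_s$. Together with $N(\tau)\le u\le1$, this gives (3)–(5).

Conversely, suppose that (3)–(5) hold. By the monotone class theorem they extend to all bounded $\phi$ with the stated measurability, nonnegative in the case of (5). By $(C_1)$, $EN(t)$ is continuous and strictly increasing. So $\nu$ is atomless and charges every interval, and $r>0$ on $[0,\tau)$. Define $dH=d\nu/r$ and, for $s\in\mathbb D$,
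$$U_s=\frac1{\nu(I_s)}\int_{I_s}(re^{-\beta^Tx}dN+N\,d\nu),\qquad w_s=E(U_s\mid\mathcal F_s).$$
By (5), $0\le w_s\le1$. By (4), for bounded $\mathcal F_s$-measurable $\phi$ and every Borel set $I\subset I_s$,
$$B_\phi(I)=E(\phi w_s)\,\nu(I). \tag{A.2}$$
Taking $I=I_t$ shows that $(w_s)$ is a martingale. Let $w$ be its limit as $s\uparrow\tau$, and draw a binary variable $u'$ with $P(u'=1\mid W)=w$.

Since $U_s=1$ on $\{T^*\le s\}$, we have $u'\ge N(\tau)$ almost surely. Also $E(\phi u')=E(\phi w_s)$, so (3) and (A.2) give $P(u'=1\mid z)=\pi_\gamma(z)$. Dividing (A.2) by $r$ gives $d\nu_\phi=E(\phi u'Y)\,dH$ on $I_s$. Therefore
$$E\int fe^{-\beta^Tx}dN=E\int fu'Y\,dH$$
for $f=\phi\,\mathbb I(u'=a)\mathbb I_{(s,t]}$ with $a\in\{0,1\}$; both sides vanish when $a=0$. These processes generate the predictable $\sigma$-field, and both sides define finite measures. The identity thus holds for all nonnegative predictable $f$. Replacing $f$ by $fe^{\beta^Tx}$ gives (1). ∎

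We next define the influence functions of the $\hat g_k$. From here on, $r$ and $\nu$ are evaluated at $\theta_0$ unless stated otherwise, so $r(t)=E\{uY(t)\}$. Put
$$A(t)=\int_0^te^{\beta_0^Tx}dH_0,\qquad dM=dN-uY\,dA,\qquad \sigma=\Big((u-\pi)z^T,\ \int x^T dM\Big)^T .$$
With $\Lambda=-\log G$, the censoring martingale is $M^C(t)=\mathbb I(C\le t,C<R)-\Lambda(t\wedge T)$. For a variable or process $c$, write
$$\bar c(t)=E\{c(t)\mid uY(t)=1\},\qquad \tilde c(t)=E\{c(t)\mid Y(t)=1\}.$$
For a predictable $c$ whose integral $b_c=\int c\,dH_0$ is a function of $z$, and for a function $f$ of $W$, define
$$\Gamma c=\int ce^{-\beta_0^Tx}dM+(u-\pi)b_c,\qquad \Phi f=f-\int\frac{f-\tilde f}{G}\,dM^C .$$

Let $j=\mathbb I_I$ for a restriction (3), and $j=\nu(I_s)\mathbb I_I-\nu(I)\mathbb I_{I_s}$ for a restriction (4). In both cases put $c_k=jr\phi$; in the second case $b_{c_k}=0$. Define
$$\psi_k=\Phi\Gamma(c_k-\bar c_k)\ \text{ for (3) and (4)},\qquad \psi_k=-\int_{I_s}\frac{\phi-\tilde\phi}{G}\,dM^C\ \text{ for (6)}.$$
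Let $\psi$ and $D$ stack the first $K$ of the $\psi_k$ and $D_k$, and let $\Sigma=E\psi\psi^T$.

**Lemma 1.** Under $(C_1)$ and $(C_2)$, each $\psi_k$ is a mean-zero function of $O$, their fourth moments are uniformly bounded, and the following hold.

a. For each $k$, the functions $\hat g_k$, $\hat g_k^*$ and their gradients are uniformly consistent on $\Theta$. Also $\hat L(\theta_0)=O_p(n^{-1})$.

b. $\|\hat g(\theta_0)-\mathbb P_n\psi\|=O_p(Kn^{-2/3})$.

c. If $\check\theta-\theta_0=O_p(n^{-1/2})$, then $\|\hat\Sigma-\Sigma\|$ and $\|\partial\hat g(\theta)/\partial\theta^T-D\|$ are $O_p(Kn^{-1/2})$, uniformly for $\theta$ between $\theta_0$ and $\check\theta$.

d. For $v=(v_\gamma,v_\beta)$ and $\dot\pi=\pi(1-\pi)v_\gamma^Tz$, we have $D_kv=-E(\psi_k\sigma^Tv)$. For (3) and (4), this equals
$$-\int jr\,E\{(\phi-\bar\phi)(uYv_\beta^Tx+\dot\pi)\}\,dH_0 . \tag{8}$$

The proof is in Section 7. Let $\mathcal H$ be the closed linear span of the $\psi_k$ in $L_2$. Let $S$ be the coordinatewise projection of $\sigma$ on $\mathcal H$, and put $\mathcal I=ESS^T$. By Lemma 1(d), $(C_4)$ holds exactly when $\mathcal I$ is nonsingular. Let $\mathcal M=\{j:\theta_{0j}\ne0\}$.

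**Theorem 2.** Assume $(C_1)$–$(C_4)$. Then $\hat{\mathcal I}\to_p\mathcal I$ and
$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\mathcal I^{-1}\mathbb P_nS+o_p(1)\to_d N(0,\mathcal I^{-1}).$$
If also $\sqrt n\lambda_l\to0$ and $n\lambda_l\to\infty$ for $l=1,2$, then:

a. Sparsity: $P(\{j:\hat\theta_j^\lambda\ne0\}=\mathcal M)\to1$.

b. Asymptotic normality: $\sqrt n(\hat\theta^\lambda-\theta_0)_{\mathcal M}\to_d N\{0,(\mathcal I_{\mathcal{MM}})^{-1}\}$.

**Proof of Theorem 2.** By Theorem 1 and $(C_3)$, each point of $\Theta$ outside a given open neighborhood of $\theta_0$ violates some restriction. By continuity and compactness, finitely many restrictions suffice, and the largest violation among them is bounded away from zero. Since $\hat L(\check\theta)\le\hat L(\theta_0)=O_p(n^{-1})$, Lemma 1(a) shows that $\check\theta$ is consistent.

The same bound gives $\hat g_k(\check\theta)-\hat g_k(\theta_0)=O_p(n^{-1/2})$ for each $k$. By $(C_4)$, some finite set of rows $D_k$ has full column rank. Expanding those coordinates yields $\check\theta-\theta_0=O_p(n^{-1/2})$.

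Let $\Omega=(\Sigma+K^{-1}\mathrm{Id})^{-1}D$. Since $D=-E\psi S^T$, column $l$ of $\Omega$ minimizes
$$E(S_l+a^T\psi)^2+\|a\|^2/K$$
over $a\in\mathbb R^K$. The minimum tends to zero, because $S_l$ is a limit of finite combinations of the $\psi_k$. Hence
$$-\Omega^T\psi\to S\ \text{ in }L_2,\qquad D^T\Omega\to\mathcal I. \tag{B.1}$$
Both regularized inverses have norm at most $K$, and $\|D\|=O(K^{1/2})$. Lemma 1(c) therefore gives $\|\hat\Omega-\Omega\|=O_p(K^4n^{-1/2})$ and $\hat{\mathcal I}\to_p\mathcal I$. By Lemma 1(b) and (c),
$$\hat g(\check\theta)=\mathbb P_n\psi+\hat D(\check\theta-\theta_0)+O_p(Kn^{-2/3}).$$
Substitute this in Step 2. As $K$ is logarithmic in $n$,
$$\hat\theta-\theta_0=-\hat{\mathcal I}^{-1}\mathbb P_n\Omega^T\psi+o_p(n^{-1/2}).$$
By (B.1), the variance of $\sqrt n\,\mathbb P_n(\Omega^T\psi+S)$ tends to zero. This proves the expansion.

Comparing (7) at $\hat\theta^\lambda$ and at $\theta_0$ gives
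$$\|\hat\theta^\lambda-\hat\theta\|^2\le O_p(n^{-1})+O_p(\lambda_1+\lambda_2)\|\hat\theta^\lambda-\theta_0\|.$$
So $\hat\theta^\lambda$ is $\sqrt n$-consistent, and it retains $\mathcal M$ with probability tending to one. The gradient of the quadratic term at $\hat\theta^\lambda$ is $O_p(n^{-1/2})$, whereas $\sqrt n\lambda_l/|\hat\theta_j|\to_p\infty$ for $j\notin\mathcal M$. The Karush–Kuhn–Tucker conditions force these coordinates to vanish with probability tending to one, which proves (a).

On that event, the remaining stationarity equations are
$$\hat{\mathcal I}_{\mathcal{MM}}(\hat\theta^\lambda-\theta_0)_{\mathcal M}=\{\hat{\mathcal I}(\hat\theta-\theta_0)\}_{\mathcal M}+O_p(\lambda_1+\lambda_2)=\mathbb P_nS_{\mathcal M}+o_p(n^{-1/2}).$$
This proves (b). ∎

We now show that no other regular procedure does better. Regularity is meant as in van der Vaart (1998, Section 25.3): the centered and scaled estimator has the same limit law at step $n^{-1/2}$ along every smooth path, and paths may be one-sided.

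**Theorem 3.** Assume $(C_1)$ and $(C_2)$, and let $z$ and $x$ be bounded. Consider model (1) with $H$, $G$ and the covariate laws unrestricted. Then $S$ is the efficient score and $\mathcal I$ is the efficient information.

a. Under $(C_3)$ and $(C_4)$, $\hat\theta$ is asymptotically efficient. The covariance in Theorem 2(b) is the efficiency bound when the zero coefficients are known.

b. If $(C_4)$ fails, no regular estimator of $\theta$ exists.

**Proof of Theorem 3.** The main task is to show that $\mathcal H$ is the orthogonal complement of the nuisance scores among mean-zero functions of $O$.

*Step 1: a representation.* The process $\mathcal E_t=\mathbb I(T^*>t)e^{uA(t)}$ satisfies $d\mathcal E=-\mathcal E_-\,dM$, so it is a bounded martingale starting at one. Define a law $Q$ for $(u,z,x(\cdot))$ by $Qf=E(f\mathcal E_\tau)$. It leaves the law of $(u,z)$ unchanged. For a predictable function $f_t$ of $(u,z,x)$, we have $Qf_t=E(f_t\mathcal E_t)$. Hence
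$$E\int f\,dN=Q\int f\,ue^{-A}dA,\qquad E\{f_\tau\mathbb I(T^*>\tau)\}=Q\{f_\tau e^{-uA(\tau)}\}.$$
Thus the data can be generated by drawing $z$, then $u$, then a whole path from $Q_u(\cdot\mid z)$, and finally $T^*$ with survival function $e^{-uA(t)}$. We write $Q_u$ for the law of $(z,x)$ given $u$.

*Step 2: paths.* For $\epsilon\downarrow0$, replace $\theta_0$ by $\theta_0+\epsilon v$. Multiply each of $dH_0$, $d\Lambda$ and the law of $z$ by a factor $1+\epsilon a$, with a separate bounded function $a$ for each. Replace the conditional path laws by
$$(1+\epsilon f_1)\,dQ_1,\qquad (1+\epsilon f_0)\,dQ_0+\epsilon f_2\,dQ_1 .$$
Here $f_0,f_1,f_2$ are bounded, $f_2\ge0$, and all laws and conditional laws keep total mass one.

Given $z$, the survivors have path measure $(1-\pi)Q_0+\pi e^{-A(\tau)}Q_1$, which dominates a positive multiple of $Q_0+Q_1$. It follows that the likelihood ratio of $W$, and hence that of $O$, is $1+\epsilon\ell+O(\epsilon^2)$ uniformly, for a bounded score $\ell$. These scores form a convex cone. The score for $\theta$ is $E(\sigma\mid O)$. The scores for $H$ are $E(\int a\,dM\mid O)$, and those for $G$ are $\int a\,dM^C$.

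Each $\psi_k$ is orthogonal to the scores for $G$, because its censoring integrand is centered on the risk set. Moreover, $E(\psi_k\mid W)$ is zero for (6). For (3) and (4) it is the influence function of $g_k(\theta_0)$ as a functional of the law of $W$, by (F.3) below. That functional vanishes along every nuisance path, by Theorem 1. Hence $\mathcal H$ is orthogonal to all nuisance scores.

*Step 3: functions orthogonal to the nuisance scores.* Let $\xi(O)\in L_2$ have mean zero and be orthogonal to all nuisance scores, and put $\zeta=E(\xi\mid W)$. Write $\zeta=\zeta_0(z,x)$ when $T^*>\tau$. Otherwise write $\zeta=\zeta_1(T^*)$, where $\zeta_1$ is a predictable function of $(z,x)$. We use the perturbations in turn.

- Varying $f_0$ shows that $\zeta_0=d(z)$, $Q_0$-almost surely, for some function $d$.
- Varying $f_2$, with $f_0=-Q_1(f_2\mid z)$, shows that $\zeta_0=d(z)$ also $Q_1$-almost surely.
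- Varying $f_1$ shows that $\int(\zeta_1-d)e^{-A}dA=b(z)$, $Q_1$-almost surely, for some function $b$.
- Varying the law of $z$ gives $d=-\pi b$.

Put $e=\zeta_1-d$, so that $\zeta=\int e\,dN-\pi b$. Define
$$V(t)=\exp\{A(t)\}\Big\{b-\int_0^te\exp(-A)\,dA\Big\},\qquad c=(e-V)\exp(\beta_0^Tx). \tag{C.1}$$
Then $V(0)=b$, $V(\tau)=0$ and $c\,dH_0=-dV$, so $b_c=b$. On $\{u=1\}$ we have $\int V\,dN=V(R)$, and therefore $\int(e-V)\,dM=\int e\,dN-b$. On $\{u=0\}$ we have $M=0$. In both cases $\zeta=\Gamma c$.

Finally, varying $H$ gives $\int a\,E(cuY)\,dH_0=0$ for all bounded $a$. Thus $\bar c=0$.

*Step 4: completeness of (3) and (4).* Let $\mathcal C$ be the closed subspace of predictable $c\in L_2(Q_1\times H_0)$ for which $b_c$ is a function of $z$. It contains the process in (C.1). It also contains each $c_k$, where for (4) we identify $\phi$ with its restriction to $\{T^*>s\}$, a function of $z$ and the path up to $s$. This identification changes neither $\Gamma c_k$ nor $\bar c_k$.

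Suppose that $m\in\mathcal C$ is orthogonal to every $c_k$. The elements from (3) give $b_m=0$. Those from (4) show that $Q_1\{\phi m(t)\}$ is constant for $H_0$-almost all $t>s'$, whenever $\phi$ is square integrable and determined by time $s'\in\mathbb D$. Consequently, for $s\in\mathbb D$,
$$Q_1\int_0^sfm\,dH_0=\frac1{H_0(I_s)}\,Q_1\Big(\int_0^sf\,dH_0\int_s^\tau m\,dH_0\Big)$$
for $f=\phi\mathbb I_{(s',t']}$ with $t'\le s$. By density, this holds for every square-integrable predictable $f$. Take $f=m$. Since $b_m=0$,
$$Q_1\int_0^sm^2\,dH_0=-\frac1{H_0(I_s)}\,Q_1\Big(\int_s^\tau m\,dH_0\Big)^2\le0 .$$
So $m=0$, and the $c_k$ span a dense subspace of $\mathcal C$.

The maps $c\mapsto c-\bar c$, $\Gamma$ and $\Phi$ are bounded, because $x$ is bounded, $r(\tau)>0$ and $G(\tau)>0$. Hence $\Phi\zeta=\Phi\Gamma(c-\bar c)\in\mathcal H$.

*Step 5: the censoring part.* This step follows Robins and Rotnitzky (1992). The remainder $\xi'=\xi-\Phi\zeta$ satisfies $E(\xi'\mid W)=0$. Let $e'(t)$ be its value when censoring occurs at $t<R$, and put $V'(t)=-G(t)^{-1}\int_0^te'G\,d\Lambda$. The condition $E(\xi'\mid W)=0$ says that $\xi'=V'(R)$ when $C\ge R$. As in Step 3, it follows that
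$$\xi'=\int \frac{c'}{G}\,dM^C,\qquad c'=G(e'-V').$$
Orthogonality to the scores for $G$ gives $\tilde c'=0$, $\Lambda$-almost everywhere. Approximate $c'$ in $L_2(Y\,dP\,d\Lambda)$ by combinations of the processes $\phi\mathbb I_{I_s}$, and center them on the risk set. This shows that $\xi'$ is in the closed span of the $\psi_k$ from (6). Hence $\xi\in\mathcal H$, and $S$ is the efficient score.

*Step 6: conclusions.* If $\mathcal I$ is nonsingular, then $\mathcal I^{-1}S$ lies in the closed linear span of the scores, and $E(\mathcal I^{-1}S\ell)=v$ along each path. It is therefore the efficient influence function. For a convex cone of scores, the limit law of every regular estimator is a convolution with $N(0,\mathcal I^{-1})$, and an estimator with this influence function is regular and attains that law (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). Knowing the zero coefficients leaves the nuisance scores unchanged, so the information becomes $\mathcal I_{\mathcal{MM}}$. This proves (a).

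If $\mathcal Iv=0$ with $v\ne0$, then $v^TE(\sigma\mid O)$ is a limit of differences of nuisance scores. For any $\delta>0$ there are thus two paths, with parameter directions $v$ and $0$, whose scores differ by less than $\delta$ in $L_2$. By the Hellinger bound, their $n$-fold products at step $n^{-1/2}$ are eventually within $\delta$ in total variation. The limit law of a regular estimator would then be within $\delta$ of its translate by $v$, for every $\delta$. No probability law has this property, which proves (b). ∎

## 4. Two Classes of Biomarkers

Some identification condition is needed, even for external covariates. Let $\beta_0=0$ and $F_0=1-e^{-H_0}$. Take $\gamma'$ such that $\pi'=\pi_{\gamma'}(z)>\pi F_0(\tau)$, and set
$$x(t)=\log\frac{\pi-\pi F_0(t)}{\pi'-\pi F_0(t)} .$$
The parameters $(\gamma_0,0,H_0)$ and $(\gamma',1,H_0)$ both give the survival function $1-\pi F_0$.

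The following two settings exclude such coincidences. Neither restricts the values the marker takes among the cured.

(V) *Scheduled visits.* For some $0<s<s_1<\tau$ there is an event $\mathcal V\in\mathcal F_s$ on which $x(t)=x(s)$ for $s\le t\le s_1\wedge T^*$. The event $\mathcal V\cap\{u=1,T^*>s\}$ has positive probability, and on it $x(s)$ is not concentrated on a hyperplane.

(G) *Gaussian markers.* Given $u=1$ and $z$, the path $x$ is a continuous Gaussian process on $[0,\tau]$, and $P(T^*>t\mid u=1,z,x)=e^{-A(t)}$. For some $s\in(0,\tau)$, the law of $x(s)$ given $u=1$ is not concentrated on a hyperplane, and $\mathrm{var}\{\beta_0^Tx(s)\mid u=1,z\}>0$ almost surely.

In (V), the event $\mathcal V$ may be that no visit is due before $s_1$. In (G), the mean and covariance are unspecified, so trajectories from linear mixed models are included. The estimator makes no use of either structure.

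**Theorem 4.** Assume $(C_1)$ and $(C_2)$. However small $\tau$ is, $(C_3)$ and $(C_4)$ hold in each of the following cases:

a. (V) holds and $\beta_0\ne0$.

b. (V) holds, $\beta_0=0$, $\pi$ is not constant, and the support of the non-intercept part of $z$ has an interior point.

c. (G) holds.

**Proof of Theorem 4.** We first reduce both conditions to one statement. Suppose that $\theta'$ is compatible, with latent status $u'$ and baseline $H'$. Put $\delta=\beta_0-\beta'$. Computing $\nu_\phi$ at $\theta'$ in both models gives
$$E(\phi uYe^{\delta^Tx})\,dH_0=E(\phi u'Y)\,dH'$$
at all times after $\phi$ is determined. The case $\phi=1$ shows that $dH_0=\rho\,dH'$, with $\rho$ positive and left-continuous on $(0,\tau)$. Also $E(\phi u'Y)-E(\phi uY)=E(\phi u')-E(\phi u)$. Set
$$\kappa(t,y)=\rho(t)e^{\delta^Ty}-1,\qquad d=\pi_{\gamma'}-\pi .$$
By left-continuity, for every $s'$ and every bounded $\mathcal F_{s'}$-measurable $\phi$,
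$$E[\phi uY(t)\kappa\{t,x(t)\}]\ \text{ is constant on }(s',\tau),\ \text{ and equals }E(\phi d)\text{ if }\phi=\phi(z). \tag{D.1}$$
If instead $D_kv=0$ for all $k$, then (8) gives (D.1) with $\delta=v_\beta$ and
$$\kappa(t,y)=\delta^Ty-\rho(t),\qquad \rho=E(uY\delta^Tx+\dot\pi)/r,\qquad d=-\dot\pi .$$
Since $Ezz^T$ is nonsingular, it suffices in both situations to prove that $\delta=0$ and $d=0$.

Under (V), an uncured patient in $\mathcal V$ who is event-free at $s$, with $x(s)=y$, has hazard $e^{\beta_0^Ty}dH_0$ on $(s,s_1)$. By (D.1), for every $y$ in the corresponding support,
$$\kappa(t,y)=k(y)\exp\{e^{\beta_0^Ty}H_0(t)\},\qquad s<t<s_1,$$
for some $k(y)$. Take two support points $y_1,y_2$, write $k_l=k(y_l)$ and $a_l=e^{\beta_0^Ty_l}$, and eliminate $\rho$. In the two situations we obtain, respectively,
$$e^{-\delta^Ty_1}(1+k_1e^{a_1H_0})=e^{-\delta^Ty_2}(1+k_2e^{a_2H_0}),\qquad \delta^T(y_1-y_2)=k_1e^{a_1H_0}-k_2e^{a_2H_0}.$$
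The values of $H_0$ fill an interval, on which distinct exponentials are linearly independent. Comparing constant terms gives $\delta^T(y_1-y_2)=0$, so $\delta=0$. In case (a) we can choose $a_1\ne a_2$, which gives $k_1=k_2=0$. Then $\kappa$ vanishes on $(s,s_1)$, and $d=0$ by (D.1).

In case (b), $\kappa$ is free of $y$ and $E\{uY(t)\mid z\}=\pi e^{-H_0(t)}$. So $d/\pi$ is constant. This means that $1+e^{-\gamma'^Tz}=k(1+e^{-\gamma_0^Tz})$, or respectively $v_\gamma^Tz=k(1+e^{\gamma_0^Tz})$, on an open set, for a constant $k$. As $\gamma_0^Tz$ is not constant, linear independence gives $\gamma'=\gamma_0$, or respectively $v_\gamma=0$.

Under (G), apply (D.1) at times $s$ and $t>s$, and let $s'\uparrow s$. Cancelling $e^{-A(s)}$ and then conditioning on $z$ and $x(s)$ gives
$$\kappa\{s,x(s)\}=E\big[e^{-\{A(t)-A(s)\}}\kappa\{t,x(t)\}\mid u=1,z,x(s)\big]. \tag{D.2}$$
Fix $z$ and write $x(\cdot)=\varepsilon(\cdot)+J(\cdot)x(s)$. Here $\varepsilon$ is a continuous Gaussian process independent of $x(s)$, and $J$ is a continuous matrix function. The matrix $J(s)$ acts as the identity on the range of the conditional covariance of $x(s)$. By continuity, (D.2) holds at every point $y$ of the conditional support of $x(s)$, along a sequence $t\downarrow s$.

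Choose $e$ in that range with $\beta_0^Te=3$. Take $t$ so close to $s$ that $\beta_0^TJ(\cdot)e\ge2$ on $[s,t]$. Evaluate (D.2) at $x(s)=y+ae$ and let $a\to\infty$.

On $\{\sup|\beta_0^T\varepsilon|\le a\}$, the survival factor is at most $\exp(-b_1e^a)$ for some $b_1>0$. The complement has probability $O(e^{-b_2a^2})$ for some $b_2>0$, by the tail bound for the supremum of a continuous Gaussian process. The $L_2$ norm of $\kappa\{t,x(t)\}$ is at most $e^{O(a)}$. The Cauchy–Schwarz inequality therefore gives $\kappa(s,y+ae)\to0$.

A function of $a$ of the form $k_1e^{k_2a}-1$ or $k_1+k_2a$ tends to zero only if it vanishes identically. Hence $\kappa\{s,x(s)\}=0$ almost surely among the uncured. This gives $\delta=0$, and $d=0$ by (D.1). ∎

## 5. Comparison with Penalized Likelihood

Let $\Delta$ indicate an observed failure. With a time-dependent predictor, the log likelihood used by Zhu and Shao becomes
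$$\ell^o(\gamma,\beta,H)=\sum_{i=1}^n\Big[\Delta_i\log\big\{\pi_\gamma(z_i)H\{T_i\}e^{\beta^Tx_i(T_i)-A_i}\big\}+(1-\Delta_i)\log\big\{1-\pi_\gamma(z_i)+\pi_\gamma(z_i)e^{-A_i}\big\}\Big].$$
Here $A_i=\int_0^{T_i}e^{\beta^Tx_i}dH$, $\theta\in\Theta$, and $H$ is a step function with jumps at the failure times. This likelihood treats the path as uninformative about $u$ given $z$.

**Theorem 5.** Assume $(C_1)$, with $z$ and $x$ bounded, $C\ge\tau$, $q=1$ and $\beta_0=0$. Suppose that
$$\chi=E\Big[\mathbb I(T^*>\tau)\,\mathrm{cov}\Big(u,\int x\,dH_0\ \Big|\ z,\,T^*>\tau\Big)\Big]\ne0 .$$
Then there is $b>0$ such that every estimator $(\gamma_n,\beta_n,H_n)$ whose log likelihood is within $o_p(n)$ of the supremum satisfies $P(|\beta_n|>b)\to1$.

The theorem covers the maximum penalized likelihood estimators with LASSO or SCAD penalties and $\lambda_1,\lambda_2\to0$, since those penalties are uniformly $o(n)$ on $\Theta$. It also covers the adaptive LASSO weighted by the unpenalized maximizer, at which the penalty is at most $n(p\lambda_1+\lambda_2)=o(n)$.

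**Proof of Theorem 5.** Let $n_1=\sum_i\Delta_i$ and $m_n=(\ell^o+n_1\log n_1)/n$. Put $F=1-e^{-H}$, $\varphi=F(\tau)$ and $\varphi_0=1-e^{-H_0(\tau)}$. Since $H\{t\}e^{-H(t)}\le F\{t\}$, the inequality of arithmetic and geometric means gives
$$m_n(\gamma,0,H)\le\mathbb P_n\{\Delta\log(\pi_\gamma\varphi)+(1-\Delta)\log(1-\pi_\gamma\varphi)\}.$$
This binary regression is correctly specified, because $P(\Delta=1\mid z)=\pi\varphi_0$. Values of $\varphi$ near zero cannot be maximizers, and the law of large numbers is uniform over the rest. The supremum of the right side therefore converges to its expectation $m_0$ at $(\gamma_0,\varphi_0)$.

If $|x|\le L$ and $|\beta|\le b$, comparing term by term gives $m_n(\gamma,\beta,H)\le m_n(\gamma,0,e^{-bL}H)+2bL$. Thus
$$\sup_{|\beta|\le b,\ \gamma,\ H}m_n\le m_0+2bL+o_p(1). \tag{E.1}$$

Now let $H^\circ_n$ have jumps $\varphi_0e^{H_0(T_i)}/n_1$ at the failure times. It is bounded and converges uniformly to $H_0$ almost surely. A path of $x$ has at most countably many discontinuities, so $\int_0^{T_1}e^{\beta x_1}d(H^\circ_n-H_0)\to0$. By exchangeability and bounded convergence, the average absolute error over subjects also tends to zero in mean. With $A_\beta=\int_0^Te^{\beta x}dH_0$, it follows that $m_n(\gamma_0,\beta,H^\circ_n)$ converges in probability to
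$$m(\beta)=E\big[\Delta\{\log(\pi\varphi_0)+H_0(T)+\beta x(T)-A_\beta\}+(1-\Delta)\log(1-\pi+\pi e^{-A_\beta})\big].$$
We have $m(0)=m_0$. Differentiating and subtracting $E\int x\,dM=0$ gives
$$m'(0)=E\Big[(1-\Delta)\{u-P(u=1\mid z,T^*>\tau)\}\int x\,dH_0\Big]=\chi\ne0 .$$
So $m(\beta)>m_0$ for some $\beta$ with $(\gamma_0,\beta)\in\Theta$. Choose $b$ with $2bL<m(\beta)-m_0$ and apply (E.1). ∎

For example, let $z=(1,z_2)^T$, where $z_2$ is uniform on $[0,1]$ and has a nonzero coefficient. Let $x$ be zero up to $\tau/2$, and afterwards the result of a blood test. Suppose the test is positive with probability $3/4$ in the uncured and $1/4$ in the cured, whatever the value of $z$, and has no effect on the hazard of the uncured. With complete follow-up to $\tau$ we have $\chi>0$, so penalized likelihood retains the test with probability tending to one. By Theorems 2–4, the proposed method discards it with probability tending to one and estimates $\gamma$ efficiently.

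## 6. Discussion

Internal covariates can be used in the logistic/Cox cure model without modelling their dynamics. The surrogate (2) replaces the unobserved risk set. Its moment restrictions contain all the identifying information and, for bounded covariates, all the local information as well.

Several limits should be noted. We assume that censoring is independent of the whole record, which is stronger than the usual conditional independence. The dimensions are fixed and the asymptotics are pointwise. Efficiency is proved only for bounded covariates; for Gaussian markers we prove identification, normality and consistent selection. With short follow-up, identification rests on the Cox form of the latency, and the information may be small. Step 1 is a nonconvex optimization, and we have not studied the method numerically.

## 7. Supplementary Material

**The covariance estimator.** For independent records $W_1$ and $W_2$,
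$$B_\phi(I)=E\Big[\mathbb I(T_1^*\in I)\,e^{-\beta^Tx_1(T_1^*)}\big\{\phi_1\pi_\gamma(z_2)+(\phi_2-\phi_1)N_2(T_1^*)\big\}\Big].$$
Each left side of (3)–(5) is therefore $Eh(W_1,\dots,W_m)$ for an explicit kernel $h$ with $m\le3$. Its estimate is the corresponding V-statistic weighted by $\hat\omega_\tau$. At $\theta_0$, let
$$\dot h(w)=\sum_{l=1}^mE(h\mid W_l=w),\qquad \eta(t)=\int_{(0,t)}\frac{dM^C(s)}{P(T\ge s)} .$$
The proof below shows that $\psi_k$ equals
$$\omega_\tau\dot h(W)+\int\dot h(w)\,\eta\{R(w)\}\,dP(w) \tag{F.1}$$
for (3) and (4), and
$$\phi(\omega_\tau-\omega_s)+\int\phi(w)\big[\eta\{R(w)\}-\eta\{R(w)\wedge s\}\big]dP(w) \tag{F.2}$$
for (6). Define $\hat\psi_k$ by substituting $\check\theta$, $\hat P$, $\hat G$, the Nelson–Aalen estimator of $\Lambda$, and the empirical proportion at risk. Put $\hat\Sigma=\mathbb P_n\hat\psi\hat\psi^T$.

**Tuning parameter selection.** Following Wang and Leng (2007), one may minimize
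$$n(\hat\theta^\lambda-\hat\theta)^T\hat{\mathcal I}(\hat\theta^\lambda-\hat\theta)+df_\lambda\log n$$
over a finite grid, where $df_\lambda$ counts the nonzero coefficients. Assume $(C_1)$–$(C_4)$, and suppose that the grid contains a pair satisfying the rate conditions of Theorem 2. The criterion at that pair is $|\mathcal M|\log n+O_p(1)$. A fit omitting an active variable has a criterion of order at least $n$. A fit whose support strictly contains $\mathcal M$ has a criterion of at least $(|\mathcal M|+1)\log n$. The selected support is thus $\mathcal M$ with probability tending to one.

**Proof of Lemma 1.** All kernels and their first two derivatives in $\theta$ have the common envelope
$$a\prod_{l\le m}(1+\|z_l\|^2)\exp\{a\sup_{t\le R_l}\|x_l(t)\|\}$$
for some constant $a$. By $(C_1)$ it has all moments. The process $\eta$ is bounded and has mean zero.

Since $P(T\ge\tau)>0$ and the distributions are continuous before $\tau$, the Kaplan–Meier estimator has its usual linear representation on $[0,\tau]$, with a uniform remainder $O\{(n^{-1}\log n)^{3/4}\}$ almost surely (Lo and Singh, 1986). In particular, uniformly in $t$,
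$$G(t)/\hat G(t)=1+\mathbb P_n\eta(t)+O_p(n^{-2/3}),\qquad \mathbb P_n\eta(t)=O_p(n^{-1/2}).$$

Replacing $\hat G$ by $G$ therefore changes every statistic and its gradient by $O_p(n^{-1/2})$, uniformly in $k$ and $\theta$. At each $\theta$, the resulting V-statistics have mean squared error $O(n^{-1})$, uniformly in $k$. The envelope gives Lipschitz constants in $\theta$ that are $O_p(1)$, again uniformly in $k$. Since $g_k(\theta_0)=0$ and $g_k^*(\theta_0)\le0$, these facts prove (a) and the gradient bound in (c).

For (b), expand the product of the weights. Up to an error $O_p(n^{-2/3})$ that is uniform in $k$, $\hat g_k(\theta_0)$ is the V-statistic of degree $m+1$ with kernel
$$h(W_1,\dots,W_m)\prod_{l\le m}\omega_{\tau,l}\ \Big\{1+\sum_{l\le m}\eta_{m+1}(R_l)\Big\}.$$
This kernel has mean zero, and its first-order projections sum to (F.1). The diagonal terms and the higher terms of the Hoeffding decomposition have $L_2$ norm $O(n^{-1})$, uniformly in $k$. The same calculation for (6) gives (F.2). This proves (b) and the moment bound, once (F.1) and (F.2) are identified with $\psi_k$.

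To complete (c), replace the estimates of $\theta_0$, $G$ and $\eta$ in $\hat\psi_k(O_i)$ by their true values. All three are uniformly $\sqrt n$-consistent, so the change in empirical $L_2$ norm is $O_p(n^{-1/2})$, uniformly in $k$. What remains is, given $O_i$, a V-statistic estimate of $\psi_k(O_i)$. Terms repeating the index $i$ form a fraction $O(n^{-1})$ of all terms, so its mean squared error is $O(n^{-1})$, uniformly in $k$. Thus $\mathbb P_n\|\hat\psi-\psi\|^2=O_p(K/n)$. The Cauchy–Schwarz inequality and the bounded fourth moments give $\|\hat\Sigma-\Sigma\|=O_p(Kn^{-1/2})$.

It remains to identify the influence functions and prove (d). Direct integration gives $\omega_s=1-\int_0^sdM^C/G$. By Fubini's theorem, (F.1) equals $\Phi\dot h$, and (F.2) equals the $\psi_k$ defined for (6).

Both (3) and (4) can be written as
$$\int j\,\{r\,d\nu_\phi-(\mu-F_\phi)\,d\nu\},\qquad \mu=E(\phi\pi_\gamma)+\mu_0,$$
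where $\mu_0=E\{\phi(u-\pi)\}$ is held fixed. Indeed, $\mu_0=0$ for (3), while $\int j\,d\nu=0$ identically for (4). By (A.1), the measure in braces vanishes at the truth on the time interval involved. Hence variation of $j$ contributes nothing to first order.

Since $Eh=0$, the variable $\dot h(W)$ is the derivative of this expression when the law of the record is moved toward a point mass at $W$. At the truth, $d\nu_\phi=r\bar\phi\,dH_0$ and $\mu-F_\phi=r\bar\phi$. The product rule gives
$$\dot h=\int jr(\phi-\bar\phi)\{e^{-\beta_0^Tx}dN-(\pi-N)\,dH_0\}-\mu_0\int j\,d\nu .$$
The last term is zero, and the measure in braces equals $e^{-\beta_0^Tx}dM+(u-\pi)\,dH_0$. Therefore (F.1) equals $\psi_k$, and
$$\dot h=\Gamma(c_k-\bar c_k)=E(\psi_k\mid u,W). \tag{F.3}$$

Differentiating the same expression in $\theta$, in direction $v$, gives (8). On the other hand, (F.3) and $d\langle M\rangle=uY\,dA$ give
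$$E(\psi_k\sigma^Tv)=\int jr\,E\{(\phi-\bar\phi)(uYv_\beta^Tx+\dot\pi)\}\,dH_0=-D_kv .$$
For (6), both $D_k$ and $E(\psi_k\mid u,W)$ vanish. This proves (d). ∎

## References

BERETTA, A. AND HEUCHENNE, C. (2019). Variable selection in proportional hazards cure model with time-varying covariates, application to US bank failures. *Journal of Applied Statistics* **46**, 1529–1549.

BONHOMME, S., DANO, K. AND GRAHAM, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

CARRASCO, M. AND FLORENS, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16**, 797–834.

CHAMBERLAIN, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* **34**, 305–334.

CHAMBERLAIN, G. (2022). Feedback in panel data models. *Journal of Econometrics* **226**, 4–20.

CIPRIANI, M., ALFÒ, M. AND SIGNORELLI, M. (2025). Dynamic prediction in mixture cure models: a model-based landmarking approach. arXiv:2509.18875.

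DIRICK, L., BELLOTTI, T., CLAESKENS, G. AND BAESENS, B. (2019). Macro-economic factors in credit risk calculations: including time-varying covariates in mixture cure models. *Journal of Business & Economic Statistics* **37**, 40–53.

FANG, H.-B., LI, G. AND SUN, J. (2005). Maximum likelihood estimation in a semiparametric logistic/proportional-hazards mixture model. *Scandinavian Journal of Statistics* **32**, 59–75.

KALBFLEISCH, J. D. AND PRENTICE, R. L. (2002). *The Statistical Analysis of Failure Time Data*, 2nd edition. Wiley.

LAW, N. J., TAYLOR, J. M. G. AND SANDLER, H. (2002). The joint modeling of a longitudinal disease progression marker and the failure time process in the presence of cure. *Biostatistics* **3**, 547–563.

LIU, X., PENG, Y., TU, D. AND LIANG, H. (2012). Variable selection in semiparametric cure models based on penalized likelihood, with application to breast cancer clinical trials. *Statistics in Medicine* **31**, 2882–2891.

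LO, S.-H. AND SINGH, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. *Probability Theory and Related Fields* **71**, 455–465.

LU, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Annals of the Institute of Statistical Mathematics* **60**, 545–574.

PATILEA, V. AND VAN KEILEGOM, I. (2020). A general approach for cure models in survival analysis. *Annals of Statistics* **48**, 2323–2346.

PENG, Y. AND DEAR, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. *Biometrics* **56**, 237–243.

ROBINS, J. M. AND ROTNITZKY, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser, 297–331.

SY, J. P. AND TAYLOR, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* **56**, 227–236.

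VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

WANG, H. AND LENG, C. (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association* **102**, 1039–1048.

WOOLDRIDGE, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory* **13**, 667–678.

XIE, C., HUANG, X., LI, R., TSODIKOV, A. AND BHALLA, K. (2024). Individual dynamic prediction for cure and survival based on longitudinal biomarkers. *Annals of Applied Statistics* **18**, 2796–2817.

ZHU, Z. AND SHAO, Y. (n.d.). On consistent variable selection in semiparametric mixture cure models.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
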